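# Strategy-specific eigenvector shrinkage via correction for attenuation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Goldberg, Gurdogan and Kercheval on linearly constrained minimum variance portfolios. In a one-factor model with a fixed sample size and a growing number of securities, James-Stein for eigenvectors (JSE) removes the optimization bias of principal component analysis (PCA). Under non-degeneracy conditions on the constraints, the ratio of the true variances of the JSE and PCA portfolios tends to zero. The proof rests on an exact identity: shrinkage changes the bias only by subtracting the estimated specific variance from one denominator. In the one case of their hypotheses that assumes only second moments, we add a law of large numbers that their argument also uses, and we show that the theorem is false without it.

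**Keywords** eigenvector shrinkage · optimization bias · attenuation · high dimension

**Mathematics Subject Classification (2020)** 91G10 · 62H12 · 62H25

**JEL classification** C38 · G11

## 1 Introduction

In 1904, Charles Spearman [13] observed that measurement error weakens an observed correlation, and he showed how to undo the damage. The regression form of his observation is now called attenuation. Noise in a regressor inflates the denominator of the least squares slope and leaves the numerator essentially unchanged. The remedy is to subtract the noise variance from the denominator.

Attenuation also affects the portfolios of Markowitz [9] when factor loadings are estimated by a sample eigenvector. Goldberg, Gurdogan and Kercheval [3] study this estimation problem for a one-factor model with finitely many linear constraints, as the number of securities $p$ grows and the number of observations stays fixed. They shrink the eigenvector toward the span of the constraint vectors. Their main result, [3, Theorem 4], says that for non-degenerate constraints the optimization bias then vanishes in the limit, while that of the sample eigenvector does not. The variance ratio of the two portfolios consequently tends to zero.

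We prove this theorem by recognizing JSE as a correction for attenuation. The argument is simpler than the original in three ways.

First, the exact identity (5) expresses both biases through the same three inner products and one variance estimate. The oracle estimator of [3], and the theorem that JSE approaches it, are no longer needed.

Second, these four numbers are evaluated from a single quadratic form, by taking its maximum and its trace. No theorem of matrix perturbation theory is invoked.

Third, the optimized portfolio is verified in one line, without inverting a covariance matrix.

Beyond elementary probability and linear algebra, we use only Kolmogorov's strong law. The same estimates give the angle formula [3, Theorem 2] and the variance expansion [3, Theorem 3]. For independent specific returns with bounded fourth moments, they also show that the variance ratio is $O_P(1/p)$. No rate is proved in [3].

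One hypothesis requires repair. When specific returns are independent with only bounded second moments, the theorem as printed is false, because the average of their squares need not converge to the limiting average variance. In that case we assume this convergence. In the other cases treated in [3], we assume nothing extra.

Section 2 discusses earlier work. Section 3 defines the estimators and derives the identity, and Section 4 states the theorems. The counterexample is in Section 5, and Section 6 concludes. The theorems are proved in the Appendix, Section 7.

## 2 Financial and statistical context

### 2.1 Measurement error

Correction for attenuation has a long history in finance. Shanken's 1992 article [11], for example, analyzes it for cross-sectional regressions on estimated betas. In 1990, Stigler [14] explained classical James-Stein shrinkage as a regression of unknown parameters on their noisy measurements. Our reading of the optimization bias borrows both ideas.

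### 2.2 High dimension with a fixed sample size

In 1986, Connor and Korajczyk [2] extracted factors from the matrix of inner products between observations. In 2005, Hall, Marron and Neeman [8] showed that high dimensional noise vectors are typically almost orthogonal and of almost equal length. Lemma 1 below is a standard statement of this kind. In 2026, Bernstein et al. [1] use two such noise properties as the basis of a multi-factor analysis of PCA error.

### 2.3 James-Stein for eigenvectors and its proofs

Goldberg, Papanicolaou and Shkolnik [5] introduced the optimization bias and its correction for the fully invested portfolio. Gurdogan and Kercheval [6] allowed a subspace as the shrinkage target. The connection with James-Stein estimation is developed by Shkolnik [12] and by Goldberg and Kercheval [4].

The proof in [3] adapts three results from this literature and refers elsewhere for their proofs. They are the spectral limits (Lemma 7 there), the limits of projected eigenvectors (Proposition 4), and the convergence of JSE to an oracle (Proposition 5). It then shows that the oracle has zero bias and transfers this property to JSE. The passage to portfolios uses the Woodbury identity and a singular value decomposition of the constraint matrix.

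The argument closest to ours is Shkolnik's [12]. He writes the scaled sample eigenvector as signal plus noise, controls it with the Weyl and Davis-Kahan theorems, and computes mean-squared and angular errors for shrinkage toward the constant vector. He does not treat the optimization bias. We use his decomposition. The limits in our Lemma 2 are known from [3, 5, 12], and the variational principle with which we prove them is classical. Our contribution is the direct route from these elementary estimates to the portfolio theorem.

Several factors are treated by Gurdogan and Shkolnik [7], who correct the bias for one constraint vector, and by Yoon and Jung [15], who estimate the principal subspace. The scale invariance of the bias is noted in [7]. That article also reports central limit theorems of Lee and Shkolnik for the estimator of [5], so we claim no priority for the rate in the single-constraint case. In 2026, Seong, Hong and Jung [10] compute the angular gain from shrinkage toward a subspace when dimension and sample size grow in proportion. Our calculation of the angle parallels those in [10, 12].

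## 3 The optimization problem and the JSE estimate

### 3.1 Constrained optimization

Let $C$ be a deterministic $p\times k$ matrix of rank $k$, and fix a nonzero $a\in\mathbb R^k$. The problem is

$$\min_w\ w^\top\Sigma w\qquad\text{subject to}\qquad C^\top w=a, \tag{1}$$

where $\Sigma$ is the covariance matrix of returns. We also write $C$ for the column space of the matrix. A subscript denotes orthogonal projection onto a subspace, and $v_\perp=v-v_C$. The shortest feasible portfolio and its direction are

$$w_0=C(C^\top C)^{-1}a,\qquad \alpha=w_0/|w_0|.$$

Both lie in $C$.

### 3.2 The PCA and JSE portfolios

Let the columns of the $p\times n$ matrix $Y$ be $n\ge2$ observations of returns. Let $\lambda^2$ be the largest eigenvalue of $S=YY^\top/n$, with unit eigenvector $h$. Following [3], put

$$\ell^2=\frac{\operatorname{tr}S-\lambda^2}{n-1},\qquad c=\frac{\ell^2}{\lambda^2|h_\perp|^2},\qquad h^{\rm JSE}=\frac{c\,h_C+(1-c)h}{|c\,h_C+(1-c)h|}.$$

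For a unit vector $v$, let $w^v$ solve (1) with $\Sigma$ replaced by

$$\Sigma^v=(\lambda^2-\ell^2)vv^\top+(n\ell^2/p)I .$$

The choices $v=h$ and $v=h^{\rm JSE}$ give $w^{\rm PCA}$ and $w^{\rm JSE}$. The true variance of a portfolio is $\mathcal V(w)=w^\top\Sigma w$.

It is convenient to rescale. Set

$$y=\sqrt{n/p}\,\lambda h,\qquad d=n\ell^2/p,$$

so that $d$ is the estimated specific variance. Then $h^{\rm JSE}=H/|H|$, where

$$H=y_C+(1-c)y_\perp,\qquad c=d/|y_\perp|^2, \tag{2}$$

and

$$\Sigma^v=(\lambda^2-\ell^2)(vv^\top+\kappa I),\qquad \kappa=\frac np\cdot\frac{d}{|y|^2-d}. \tag{3}$$

### 3.3 An exact formula for the optimization bias

Let $b$ be the unit vector of true factor loadings. The *optimization bias* of a vector $v\notin C$ is

$$\mathcal E(v)=\langle b,\alpha\rangle-\frac{\langle b,v_\perp\rangle\langle v,\alpha\rangle}{|v_\perp|^2}. \tag{4}$$

For unit $v$ this is $\mathcal E_p(v,C,a)$ of [3, Definition 1]. It is unchanged when $v$ is rescaled, so we may evaluate it at $y$ and $H$. By (2),

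$$\langle H,\alpha\rangle=\langle y,\alpha\rangle,\qquad H_\perp=(1-c)y_\perp,\qquad (1-c)|y_\perp|^2=|y_\perp|^2-d.$$

Hence, whenever the denominators are nonzero,

$$\boxed{\ \mathcal E(h)=\langle b,\alpha\rangle-\frac{\langle b,y_\perp\rangle\langle y,\alpha\rangle}{|y_\perp|^2},\qquad \mathcal E(h^{\rm JSE})=\langle b,\alpha\rangle-\frac{\langle b,y_\perp\rangle\langle y,\alpha\rangle}{|y_\perp|^2-d}.\ } \tag{5}$$

The first formula contains the least squares slope of $b_\perp$ on the noisy regressor $y_\perp$. The second contains that slope corrected for attenuation.

## 4 JSE dominates PCA

### 4.1 The one-factor model and standing assumptions

Returns are $r=\beta f+z$, where $\beta$ and $z$ consist of the first $p$ terms of a deterministic sequence $(\beta_i)$ and a random sequence $(z_i)$. The observations come from $n$ independent copies of $(f,z_1,z_2,\dots)$. We fix $n$, $k$ and $a$, and let $p\to\infty$. The following assumptions are taken from [3].

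**A1.** The factor return $f$ is almost surely nonzero, with mean zero and variance $\sigma^2\in(0,\infty)$.

**A2.** (a) The $z_i$ are centered and uncorrelated with $f$. Their variances $\delta_i^2$ are bounded, and $\nu:=p^{-1}\sum_{i\le p}\delta_i^2\to\delta^2>0$.

(b) Either (i) the $z_i$ are independent, or (ii) their fourth moments are bounded and

$$p^{-2}\sum_{i,j\le p}\operatorname{Cov}(z_i,z_j)^2\to0,\qquad p^{-2}\sum_{i,j\le p}\operatorname{Cov}(z_i^2,z_j^2)^2\to0.$$

**A3.** $|\beta|^2/p\to B^2\in(0,\infty)$.

**A4.** For each column $C_j$ of $C$, the ratio $|C_j|^2/p$ has a limit in $(0,\infty)$.

**A5.** $\liminf\det(C^\top C/p)>0$.

In [3] the entries of $\beta$ and $C$ are also bounded. We do not need this. Almost sure statements use, as in [3], a stronger form of A2.

**A2\*.** A2(a) holds, and the $z_i$ are independent with bounded fourth moments.

Finally, we single out the law of large numbers

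$$|z|^2/p\to\delta^2\quad\text{in probability}. \tag{L}$$

*Under A2(b)ii or A2\*, condition (L) holds automatically.* Indeed,

$$\operatorname{Var}(|z|^2/p)=p^{-2}\sum_{i,j\le p}\operatorname{Cov}(z_i^2,z_j^2)\to0,$$

by Cauchy-Schwarz in the first case and by independence in the second. Under A2(b)i alone, (L) is asserted in [3, Lemma 6], but it does not follow and must be assumed; see Section 5. It does not require fourth moments. For independent $z_i$, truncation shows that it holds whenever the $z_i^2$ are uniformly integrable.

Put $b=\beta/|\beta|$ and $\eta=\sigma|\beta|$, and let $\Omega$ be the covariance matrix of $z$. Let $X\in\mathbb R^n$ list the observations of $f/\sigma$, and let the columns of $Z$ be the observations of $z$. Then

$$\Sigma=\eta^2bb^\top+\Omega,\qquad Y=\eta\,bX^\top+Z.$$

In both cases of A2(b), the operator and Frobenius norms satisfy

$$\|\Omega\|\le\|\Omega\|_F=o(p). \tag{6}$$

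We write

$$\Theta_p=\angle(b,C),\qquad \phi^2=\sigma^2B^2|X|^2/\delta^2.$$

By A1, $0<\phi^2<\infty$ almost surely. We orient $h$ so that $\langle h,b\rangle\ge0$. Angles are taken between subspaces.

*Random limits in Theorems 1 and 3 hold in probability, and almost surely under A2\*.* The proofs show that the quantities in these theorems are defined with probability tending to one. Under A2\*, they are almost surely defined for all large $p$.

### 4.2 Shrinkage improves the leading eigenvector

The first result corresponds to [3, Theorem 2]. The main theorem does not depend on it.

**Theorem 1** *Assume A1–A3 and (L), and suppose $\Theta_p\to\Theta$. Then $\angle(h,b)$ and $\angle(h^{\rm JSE},b)$ converge to limits given by*

$$\sin^2\theta^{\rm PCA}=\frac1{1+\phi^2},\qquad \sin^2\theta^{\rm JSE}=\frac{\sin^2\Theta}{1+\phi^2\sin^2\Theta}.$$

*Consequently,*

$$\cos^2\theta^{\rm JSE}-\cos^2\theta^{\rm PCA}=\frac{\cos^2\Theta}{(1+\phi^2)(1+\phi^2\sin^2\Theta)}.$$

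*If $\Theta=0$ then $|h^{\rm JSE}-b|\to0$, and if $\Theta=\pi/2$ then $|h^{\rm JSE}-h|\to0$.*

### 4.3 Variance and the optimization bias

The next statement is deterministic.

**Theorem 2** *Assume A3–A5, and fix $\rho,K>0$. For large $p$, the number $\eta^2|w_0|^2$ is bounded away from zero and infinity. If $v$ is a unit vector with $|v_\perp|\ge\rho$, and $0<\kappa\le K/p$, then*

$$\mathcal V(w^v)=\eta^2|w_0|^2\,\mathcal E(v)^2+O\!\left(\frac{1+\|\Omega\|}{p}\right),$$

*uniformly in $v$ and $\kappa$.*

Under A1–A3 and (L), Lemma 2 gives $p\kappa\to n/\phi^2$, so the condition on $\kappa$ is met. The error term tends to zero by (6). When the eigenvalues of $\Omega$ are bounded, as they are taken to be in [3], it is the $O(1/p)$ of [3, Theorem 3].

We come to the main theorem.

**Theorem 3** *Assume A1–A5 and (L), and suppose $\liminf\Theta_p>0$. Then*

$$\mathcal E(h^{\rm JSE})\to0,\qquad \mathcal E(h)-\frac{\langle b,\alpha\rangle}{1+\phi^2\sin^2\Theta_p}\to0,\qquad \mathcal V(w^{\rm JSE})\to0.$$

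*If also $\liminf|\langle b,\alpha\rangle|>0$, then*

$$\frac{\mathcal V(w^{\rm JSE})}{\mathcal V(w^{\rm PCA})}\to0,$$

*and under A2\* this ratio is $O_P(1/p)$.*

In the setting of [3, Theorem 4], $\Theta_p\to\Theta\in(0,\pi/2)$ and $\langle b,\alpha\rangle\to\langle b,\alpha\rangle_\infty$. Theorem 3 then gives

$$\mathcal E(h)^2\to\frac{\langle b,\alpha\rangle_\infty^2}{(1+\phi^2\sin^2\Theta)^2},$$

which is positive when $\langle b,\alpha\rangle_\infty\ne0$. All three conclusions of that theorem follow, in both modes of convergence.

## 5 An example

We show that (L) cannot be omitted under A2(b)i. This section is not used in the proofs.

Take $n=2$, $C=(1,\dots,1)^\top$, $a=1$ and $\beta=(\sqrt2,0,\sqrt2,0,\dots)^\top$. Let $f$ be a symmetric random sign, independent of $z$. For even $p$,

$$\eta^2=p,\qquad \langle b,\alpha\rangle^2=|b_\perp|^2=1/2.$$

Let $q_i$ be the least factorial that is at least $i$. Put $z_i=J_i+2^{-i}\xi_i$, where all these variables are independent, $\xi_i$ is standard normal, and $J_i$ takes each value $\pm\sqrt{q_i}$ with probability $1/(2q_i)$ and is otherwise zero. The normal terms only ensure that $S$ has two distinct positive eigenvalues. All hypotheses of [3, Theorem 4] hold, with A2(b)i and $\delta^2=1$.

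Let $p=m!$ with $m\to\infty$, and put $N=Z/\sqrt p$. The normal terms and the $J_i$ with $i\le(m-1)!$ contribute to $N$ a matrix whose expected squared Frobenius norm is $O(1/m)$. The numbers of remaining nonzero $J_i$ in the two columns are independent and asymptotically Poisson with mean one. Each of the following events therefore has probability tending to $e^{-2}$. Limits on these events are in probability.

*Both counts are zero.* Here $\|N\|\to0$, so $|h-b|\to0$ and $\mathcal E(h)\to0$. Thus $\mathcal E(h)^2$ cannot converge to an almost surely positive limit.

*The first count is one and the second is zero.* Up to a vanishing error, the columns of $N$ are a signed coordinate vector and zero. Their projections onto $b$ and $C$ tend to zero, and

$$Y^\top Y/p=\begin{pmatrix}2&\pm1\\ \pm1&1\end{pmatrix}+o(1).$$

We have $y=tb+N\chi$, where $\chi$ is a leading unit eigenvector of $Y^\top Y$ and $t=\langle X,\chi\rangle$. Diagonalizing the displayed matrix gives

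$$d\to\frac{3-\sqrt5}2,\qquad \chi_1^2\to\frac{5+\sqrt5}{10},\qquad t^2\to1+\frac2{\sqrt5}.$$

Moreover, $|y_\perp|^2=t^2/2+\chi_1^2+o(1)$, and the numerator in (5) is $t^2/(2\sqrt2)+o(1)$. Hence

$$\mathcal E(h^{\rm JSE})=\frac1{\sqrt2}\cdot\frac{\chi_1^2-d}{t^2/2+\chi_1^2-d}+o(1),$$

which has a positive limit. Since $c$ has a limit in $(0,1)$ and $p\kappa$ has a limit in $(0,\infty)$, Theorem 2 applies to both portfolios. It shows that $\mathcal V(w^{\rm JSE})$ stays away from zero while $\mathcal V(w^{\rm PCA})$ stays bounded. So neither the JSE bias nor the variance ratio tends to zero in probability.

## 6 Conclusion

In the one-factor model considered here, the optimization bias of PCA is the attenuation of a regression slope, and JSE subtracts the noise variance that causes it. The probabilistic input is that the noise vectors become orthogonal to one another and to a subspace of bounded dimension, and that their squared lengths per security approach $\delta^2$. Section 5 shows that the last property cannot be dropped.

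## 7 Appendix: Proofs

### 7.1 Lemmas

Let $W$ be the span of $b$ and $C$, and let $P_W$ be the orthogonal projection onto $W$. Put

$$N=Z/\sqrt p,\qquad \varepsilon=\|N^\top N-\nu I\|+\|P_WN\|.$$

**Lemma 1** *Under A2 and (L), $\varepsilon\to0$ in probability. Under A2\*, $\varepsilon\to0$ almost surely and $E\varepsilon^2=O(1/p)$.*

*Proof.* Choose a deterministic orthonormal basis of $W$. It has at most $k+1$ elements. So $\varepsilon$ is at most the sum of the absolute values of a bounded number of terms of the forms

$$|z|^2/p-\nu,\qquad \langle z,z'\rangle/p,\qquad \langle z,u\rangle/\sqrt p,$$

where $z,z'$ are different columns of $Z$ and $u$ is a basis vector. The first tends to zero in probability by (L). The other two have second moments $\|\Omega\|_F^2/p^2$ and $u^\top\Omega u/p$, which tend to zero by (6).

Assume A2\*, and let $M=\sup_iEz_i^4$. Kolmogorov's strong law says that the averages of independent centered variables $U_i$ tend to zero almost surely if $\sum\operatorname{Var}(U_i)/i^2<\infty$. The first two terms are such averages, with $U_i=z_i^2-\delta_i^2$ or $U_i=z_iz_i'$, each of variance at most $M$. For the third,

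$$E\langle z,u\rangle^4=\sum_iu_i^4Ez_i^4+3\sum_{i\ne j}u_i^2u_j^2\delta_i^2\delta_j^2\le3M.$$

Thus $\sum_p\langle z,u\rangle^4/p^2$ has finite expectation, and its terms tend to zero almost surely. All three kinds of term have second moment $O(1/p)$. □

The rest of the argument is deterministic. Put

$$g=\eta X/\sqrt p,\qquad \tau=|g|,\qquad s=|b_\perp|^2=\sin^2\Theta_p,$$

so that $\tau^2/\nu\to\phi^2$.

*Convention.* The events $\{1/R\le|X|\le R\}$, $R=1,2,\dots$, increase to an event of probability one, so it suffices to work on one of them. There, $\tau$ and $\nu$ are bounded away from zero and infinity for large $p$. We take $p$ large and $\varepsilon$ small, and write $A\approx A'$ for $|A-A'|=O(\varepsilon)$. Thresholds and constants depend only on $R$ and the model. Such relations between bounded quantities can be added and multiplied, and divided when the divisor is bounded away from zero. By Lemma 1, $A\approx A'$ implies $|A-A'|\to0$ in probability, and almost surely under A2\*.

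**Lemma 2** *We have*

$$|y|^2\approx\tau^2+\nu,\qquad d\approx\nu,\qquad y_W\approx\tau b. \tag{7}$$

*Consequently,*

$$\langle y,\alpha\rangle\approx\tau\langle b,\alpha\rangle,\qquad \langle b,y_\perp\rangle\approx\tau s,\qquad |y_\perp|^2\approx\tau^2s+\nu. \tag{8}$$

*Proof.* For every unit vector $\chi\in\mathbb R^n$, we have $Y\chi/\sqrt p=\langle g,\chi\rangle b+N\chi$. Taking squared lengths,

$$|Y\chi|^2/p\approx\langle g,\chi\rangle^2+\nu, \tag{9}$$

with error at most $(1+2\tau)\varepsilon$ for all $\chi$ at once.

Maximizing (9) over $\chi$ gives

$$|y|^2=n\lambda^2/p\approx\tau^2+\nu.$$

Summing (9) over an orthonormal basis of $\mathbb R^n$ gives

$$|y|^2+(n-1)d=n\operatorname{tr}S/p\approx\tau^2+n\nu.$$

Subtracting, we obtain $d\approx\nu$.

For the unit vector $\chi=Y^\top h/(\sqrt n\lambda)$, we have $y=Y\chi/\sqrt p=tb+N\chi$, where $t=\langle g,\chi\rangle$. So $y_W\approx tb$, and (9) gives $t^2\approx|y|^2-\nu\approx\tau^2$. Since $\langle y,b\rangle\ge0$ forces $t\ge-\varepsilon$, it follows that $t\approx\tau$. This proves (7).

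For (8), note that $W$ contains $\alpha$, $b_\perp$ and $C$. The first two relations are the inner products of $y_W\approx\tau b$ with $\alpha$ and $b_\perp$. The third follows from $|y_\perp|^2=|y|^2-|y_C|^2$ and $|y_C|^2\approx\tau^2(1-s)$. □

### 7.2 Proof of Theorem 1

By (7), $\langle h,b\rangle^2\approx\tau^2/(\tau^2+\nu)$. By (2), (7) and (8), $c\approx\nu/(\tau^2s+\nu)$ and

$$\langle H,b\rangle\approx\tau(1-s)+(1-c)\tau s=\tau(1-cs),$$

$$|H|^2=|y_C|^2+(1-c)(|y_\perp|^2-d)\approx\tau^2(1-cs).$$

Since $\nu s/(\tau^2s+\nu)\le\nu/(\tau^2+\nu)$, the number $1-cs$ is positive and bounded away from zero. Hence $\langle h^{\rm JSE},b\rangle>0$ and

$$\sin^2\angle(h^{\rm JSE},b)\approx cs\approx\frac{\nu s}{\tau^2s+\nu}.$$

Letting $p\to\infty$ gives the formulas and the case $\Theta=0$. If $\Theta=\pi/2$, then $|H-(1-c)y|=c|y_C|\to0$ and $1-c\to\phi^2/(1+\phi^2)>0$, so $|h^{\rm JSE}-h|\to0$. □

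### 7.3 Proof of Theorem 2

By A4 and A5, the $k\times k$ matrix $C^\top C/p$ has bounded trace and determinant bounded away from zero. Its eigenvalues are therefore bounded away from zero and infinity. So is $p|w_0|^2=a^\top(C^\top C/p)^{-1}a$, and by A3 so is $\eta^2|w_0|^2$.

Consider the feasible portfolio

$$w=w_0-\zeta v_\perp,\qquad \zeta=\frac{\langle v,w_0\rangle}{|v_\perp|^2+\kappa}.$$

Since $\langle v,w\rangle=\kappa\zeta$, we have

$$(vv^\top+\kappa I)w=\kappa(w_0+\zeta v_C)\in C.$$

By (3), this is the first order condition for the strictly convex problem defining $w^v$. So $w=w^v$.

Because $|v_\perp|\ge\rho$, both $|w|/|w_0|$ and $|\mathcal E(v)|$ are at most $1+1/\rho$. Comparison with (4) gives $\langle b,w\rangle=|w_0|(\mathcal E(v)+O(\kappa))$. Substituting these estimates in $\mathcal V(w)=\eta^2\langle b,w\rangle^2+w^\top\Omega w$ proves the theorem. □

### 7.4 Proof of Theorem 3

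By Lemma 2, the common numerator in (5) and the two denominators satisfy

$$\langle b,y_\perp\rangle\langle y,\alpha\rangle\approx\tau^2s\,\langle b,\alpha\rangle,\qquad |y_\perp|^2\approx\tau^2s+\nu,\qquad |y_\perp|^2-d\approx\tau^2s.$$

By hypothesis, $s$ is bounded away from zero. We may therefore divide, and (5) becomes

$$\mathcal E(h)\approx\frac{\nu}{\tau^2s+\nu}\,\langle b,\alpha\rangle,\qquad \mathcal E(h^{\rm JSE})\approx0. \tag{10}$$

Since $\tau^2/\nu\to\phi^2$, both statements about the bias follow.

We check that Theorem 2 applies to $h$ and $h^{\rm JSE}$. By (3) and (7), $p\kappa\approx n\nu/\tau^2$. The numbers $|h_\perp|=|y_\perp|/|y|$ and $1-c=(|y_\perp|^2-d)/|y_\perp|^2$ are positive and bounded away from zero. Finally, $0<c<1$ gives $|H|\le|y|$, so $|(h^{\rm JSE})_\perp|\ge(1-c)|h_\perp|$.

Theorem 2 and (10) now give

$$\mathcal V(w^{\rm JSE})=O\!\left(\varepsilon^2+\frac{1+\|\Omega\|}{p}\right), \tag{11}$$

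which tends to zero by Lemma 1 and (6). If $\liminf|\langle b,\alpha\rangle|>0$, they also show that $\mathcal V(w^{\rm PCA})$ is bounded away from zero, so the variance ratio obeys the bound (11) as well. Under A2\*, $\|\Omega\|$ is bounded and $E\varepsilon^2=O(1/p)$, so that bound is $O_P(1/p)$. □

## References

1. Bernstein, A., Goldberg, L.R., Gunther, N., Kercheval, A., Lan, T., Lin, Y., Yao, D.: Principal component error in high-dimensional factor models. arXiv:2609.20550 (2026)
2. Connor, G., Korajczyk, R.A.: Performance measurement with the arbitrage pricing theory. Journal of Financial Economics **15**, 373–394 (1986)
3. Goldberg, L.R., Gurdogan, H., Kercheval, A.: Portfolio optimization via strategy-specific eigenvector shrinkage. Manuscript, version of April 21, 2024. A journal version appeared in 2025; all numbering and comments here refer to the manuscript.
4. Goldberg, L.R., Kercheval, A.N.: James-Stein for the leading eigenvector. Proceedings of the National Academy of Sciences **120**(2), e2207046120 (2023)
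5. Goldberg, L.R., Papanicolaou, A., Shkolnik, A.: The dispersion bias. SIAM Journal on Financial Mathematics **13**(2), 521–550 (2022)
6. Gurdogan, H., Kercheval, A.: Multi anchor point shrinkage for the sample covariance matrix. SIAM Journal on Financial Mathematics **13**(3), 1112–1143 (2022)
7. Gurdogan, H., Shkolnik, A.: The quadratic optimization bias of large covariance matrices. arXiv:2410.03053 (2024)
8. Hall, P., Marron, J.S., Neeman, A.: Geometric representation of high dimension, low sample size data. Journal of the Royal Statistical Society, Series B **67**(3), 427–444 (2005)
9. Markowitz, H.: Portfolio selection. The Journal of Finance **7**(1), 77–91 (1952)
10. Seong, G., Hong, S., Jung, S.: Augmented James-Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315 (2026)
11. Shanken, J.: On the estimation of beta-pricing models. Review of Financial Studies **5**(1), 1–33 (1992)
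12. Shkolnik, A.: James-Stein estimation of the first principal component. Stat **11**(1) (2022). arXiv:2109.01975
13. Spearman, C.: The proof and measurement of association between two things. American Journal of Psychology **15**(1), 72–101 (1904)
14. Stigler, S.M.: A Galtonian perspective on shrinkage estimators. Statistical Science **5**(1), 147–155 (1990)
15. Yoon, D., Jung, S.: Adaptive reference-guided estimation of principal component subspace in high dimensions. arXiv:2411.15899 (2024)
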